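# Technical Report: A Square-Root Law for the Price of Resilience in Bounded Progressing Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that must survive more disruptions needs a later deadline. Ban Kirigin et al. used timed multiset rewriting to classify the complexity of verifying one deadline against a fixed number of disruptions. We determine how the least deadline grows with that number. We consider discrete-time progressing planning scenarios with facts of bounded size. Disruptions of several kinds may occur at any time, and each kind has its own budget. If the scenario withstands every finite budget, then the least deadline against the budget vector $N\mathbf x$ is $\pi(\mathbf x)N+O(\sqrt N)$. The error term is optimal already for two kinds of disruption, while for one kind it is bounded. The *price* $\pi(\mathbf x)$ can be approximated in exponential time, and approximating it is EXPTIME-hard. With 26 kinds, comparing it exactly with an integer is undecidable. Our main tool is a theorem that transfers strategies between time scales in every finite deterministic turn-based game with vector weights.

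## 1 Introduction

A resilient system completes its mission despite interference, changing its plan when it has to. Vardi [18] argued that this ability is in tension with efficiency, and that computer science has neglected the tension. In response, Alturki et al. [1] defined resilience for timed multiset rewriting (MSR) systems. Ban Kirigin et al. [2] added deadlines. They proved that time-bounded resilience against $n$ disruptions is $\Sigma^{\mathsf P}_{2n+1}$-complete for $\eta$-simple progressing planning scenarios (PPSs) with facts of bounded size.

These results test a single point of the trade-off. A designer also needs its shape: how much time must be set aside as disruptions multiply? The model of [1,2] distinguishes system updates from goal updates, and these need not be equally frequent. We therefore give each kind of disruption its own budget, and study the least deadline $D_A(\mathbf n)$ that a scenario $A$ can guarantee against the budget vector $\mathbf n$.

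It is not evident that $D_A$ has a growth rate. The best action depends on the remaining budgets, and either side may make irreversible moves. Consequently, a plan for the budget $2\mathbf n$ cannot be obtained by running a plan for $\mathbf n$ twice.

**Main Contributions.** Items 1–3 concern discrete-time PPSs with facts of bounded size for which $D_A$ is everywhere finite. Disruptions are allowed throughout the mission.

1. We prove a *square-root law*: $D_A(\lfloor N\mathbf x\rfloor)=\pi_A(\mathbf x)N+O(\sqrt N)$ for every fixed mix $\mathbf x$ of disruptions. Moreover, for $\ell$ between a constant and $\sqrt N$, a system that uses only $\ell$ successive memoryless policies loses just $O(N/\ell)$ (Theorem 2).
2. Both error terms are optimal for two kinds of disruption (Theorem 3). For one kind, $D_A$ is eventually linear plus periodic (Proposition 3).
3. The price $\pi_A(\mathbf x)$ can be approximated in exponential time, and doing so is EXPTIME-hard (Theorem 4). Exact comparison is undecidable for 26 kinds (Theorem 5).
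4. The law follows from a *rescaling theorem* for arbitrary finite deterministic turn-based games with vector weights (Theorem 1). It needs no connectivity or ergodicity assumption.

**Expository Example.** A relay must send a message over one of two radio channels. An attacker can jam each channel $N$ times. A jammed attempt costs two time units, and retuning to the other channel costs one more. The attacker may also force the relay into a fallback mode. There only one kind of jamming works, but each jam costs four units.

If the relay seldom retunes, the attacker's two budgets drift apart and the fallback mode becomes expensive. If it retunes often, it pays for retuning. The least deadline turns out to be $4N+\Theta(\sqrt N)$. Our main theorem shows that no scenario in the class has a larger order of deviation from linear growth.

**Outline.** Section 2 recalls timed MSR, and Section 3 defines the deadline function and its game. Section 4 proves the rescaling theorem. Section 5 derives the square-root law, and Section 6 treats computational questions. Section 7 discusses related work and open problems.

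## 2 Multiset Rewriting Systems

We recall what we need from [2,12,13].

### 2.1 The Rewriting Framework

Fix a finite typed first-order alphabet and an infinite supply of fresh constants. A *fact* is a ground atomic formula, and its *size* is the number of occurrences of alphabet symbols in it. A *configuration* is a finite multiset of timestamped facts $F@t$, with $t\in\mathbb N$. It contains exactly one fact $\mathsf{Time}@t$, which gives the *global time*.

The rule $\mathsf{Tick}$ is $\mathsf{Time}@T\longrightarrow\mathsf{Time}@(T+1)$. All other rules are *instantaneous*:

$$\mathsf{Time}@T,\ \mathcal W,\ F_1@T_1,\dots,F_k@T_k\mid\mathcal C\ \longrightarrow\ \mathsf{Time}@T,\ \mathcal W,\ F'_1@(T+t_1),\dots,F'_l@(T+t_l).$$

Here $\mathcal W$ is a side condition, $t_j\in\mathbb N$, and the guard $\mathcal C$ compares differences of time variables with integers. Variables occurring only on the right receive fresh constants. A *trace* is a sequence of rule applications.

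**Definition 1 (Progressing Rule, [12]).** The rule above is *progressing* if $k=l$, its guard includes $T_i\le T$ for all $i\le k$, and some $t_j$ is positive.

A progressing rule preserves the number of facts. It strictly increases the number of facts whose timestamp exceeds the global time.

### 2.2 Progressing Planning Scenarios

A *planning scenario* is a tuple $A=(\mathcal R,\mathcal{GS},\mathcal{CS},\mathcal E,\mathcal S_0)$. It consists of system rules $\mathcal R$ including $\mathsf{Tick}$, goal and critical specifications, instantaneous update rules $\mathcal E$, and an initial configuration. A specification is a finite set of guarded multisets of timestamped formulas. A configuration is a *goal*, or is *critical*, if it contains an instance of a member of the corresponding specification. A trace is *compliant* if it has no critical configuration.

**Definition 2 (Bounded PPS).** A *bounded PPS with $d$ kinds* is a planning scenario whose instantaneous rules are all progressing, together with a partition $\mathcal E=\mathcal E_1\uplus\dots\uplus\mathcal E_d$ and a bound on the size of all reachable facts. The bound is written in unary, and other numbers in binary.

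In [2], there are also restrictions on the predicates that each rule may change, and *$\eta$-simplicity* bounds the number of variables in critical patterns. Our upper bounds need neither assumption. Our lower bounds obey the restrictions and have $\mathcal{CS}=\emptyset$, so they are 1-simple.

Let $B$ be the largest timestamp, offset or guard constant in $A$. Two reachable configurations are *equivalent* if some bijection between their facts preserves the facts up to renaming of fresh constants, and preserves all differences of timestamps. For this purpose, all differences above $B$ are identified, as are all those below $-B$.

**Proposition 1 (cf. [12,13]).** *For a bounded PPS, equivalence is a bisimulation for every rule, and it preserves goal and critical configurations. The set $Q$ of classes has size $2^{\mathrm{poly}(|A|)}$, and the quotient is computable in exponential time.*

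This is the standard abstraction by truncated time differences. Patterns cannot distinguish equivalent configurations. No timestamp is more than $B$ ahead of the global time, so the truncated differences before a step determine those after it. Each class has a description of polynomial size.

### 2.3 Token Scenarios

Most of our examples have a simple form. Take a finite set of *locations*, including an initial location $q_0$ and a final location $g$ with no outgoing moves. Take also a finite set of *moves* $q\xrightarrow{t}q'$ with durations $t\ge1$. Each move is either a system move or an update of a specified kind, and is represented by the rule

$$\mathsf{Time}@T,\ \mathsf{At}_q@T_1\mid T_1\le T\ \longrightarrow\ \mathsf{Time}@T,\ \mathsf{At}_{q'}@(T+t).$$

Updates of kind $i$ carry the side condition $\mathsf{Kind}_i@T_2$, which keeps the sets $\mathcal E_i$ disjoint. The initial configuration consists of $\mathsf{Time}$, $\mathsf{At}_{q_0}$, a goal fact $\underline{\mathsf{Goal}}$, and all $\mathsf{Kind}_i$, each with timestamp $0$. The goal pattern is $\{\mathsf{Time}@T,\mathsf{At}_g@T_1,\underline{\mathsf{Goal}}@T_2\}$ with $T_1\le T$. We call this bounded PPS a *token scenario*.

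The relay is the token scenario with initial location $q_1$ and the following moves, for $i,j\in\{1,2\}$:

- system moves $q_i\xrightarrow{1}g$, $\ r_i\xrightarrow{1}g$, $\ p_i\xrightarrow{1}q_i$ and $p_i\xrightarrow{2}q_{3-i}$;
- updates $q_i\xrightarrow{1}p_i$, $\ q_j\xrightarrow{4}r_i$ and $r_i\xrightarrow{4}r_i$, all of kind $i$.

## 3 Resilience with Several Disruption Budgets

We write $\mathbf e_i$ for unit vectors, $|\mathbf n|$ for the sum of the entries of $\mathbf n$, and $\|\cdot\|$ for the maximum norm.

**Definition 3 ($(\mathbf n,a,b)$-Resilience).** Let $\mathbf n\in\mathbb N^d$ and $a,b\in\mathbb N$. A trace $\tau$ is *$(\mathbf n,a,b)$-resilient* if both of the following hold.

1. It is a compliant trace of system rules, ends in a goal, and has at most $a+b$ ticks.
2. Whenever $n_i>0$ and a rule of $\mathcal E_i$ is applied to a configuration that $\tau$ reaches after $t\le a$ ticks, the result has an $(\mathbf n-\mathbf e_i,a-t,b)$-resilient trace.

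The scenario is $(\mathbf n,a,b)$-resilient if such a trace starts at $\mathcal S_0$.

For $d=1$ this is the notion of [2], with $a=0$ allowed.

**Definition 4 (Deadline Function).** Let $D_A(\mathbf n)$ be the least $a$ for which $A$ is $(\mathbf n,a,0)$-resilient, or $\infty$ if there is none. We call $A$ *fully resilient* if $D_A(\mathbf n)<\infty$ for all $\mathbf n$.

*Remark 1.* Taking $b=0$ exposes the whole mission to disruption. The recovery time $b$ has no growth to study. Once updates have stopped, the system can finish without repeating a class, so values of $b$ above $|Q|$ never help.

**Games.** An *arena* is a finite directed multigraph in which every vertex has an outgoing edge and belongs to one of two players, System and Environment. The owner of the current vertex chooses the next edge. A *play* is an infinite path. A *strategy* chooses edges as a function of the path so far, and a *policy* is a strategy that depends only on the current vertex. A *$\sigma$-path* is a path from the start vertex that is consistent with the strategy $\sigma$. Throughout, $v$ denotes the number of vertices.

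The arena $G_A$ has an Environment vertex $q^E$ and a System vertex $q^S$ for each $q\in Q$. It also has two sinks $\top$ and $\bot$, each with a loop.

- If $q$ is critical, the only edge from $q^E$ leads to $\bot$.
- Otherwise, $q^E$ has a *pass* edge to $q^S$, and an edge *of kind $i$* to $q'^E$ for each $\mathcal E_i$-step from $q$ to $q'$.
- The vertex $q^S$ has an edge to $q'^E$ for each system step from $q$ to $q'$. If $q$ is a goal, it also has an edge to $\top$.

Play starts at the Environment vertex of $\mathcal S_0$. A path *respects* $\mathbf n$ if it has at most $n_i$ edges of kind $i$ for each $i$. A System strategy *wins* $(\mathbf n,a)$ if each of its plays that respects $\mathbf n$ reaches $\top$ with at most $a$ ticks. It does so *with $\ell$ policies* if each such play can be cut into at most $\ell$ segments, on each of which System follows one policy.

**Proposition 2.** *Let $A$ be a bounded PPS and $a\in\mathbb N$.*

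1. *$A$ is $(\mathbf n,a,0)$-resilient if and only if some strategy wins $(\mathbf n,a)$.*
2. *If $D_A(\mathbf n)$ is finite, then $D_A(\mathbf n)\le v(|\mathbf n|+1)$.*
3. *If $\sigma$ wins $(\mathbf n,a)$, then every finite $\sigma$-path of length at least $v(a+1)$ that respects $\mathbf n$ ends in $\top$ and has at most $a$ ticks.*

*Proof.* (1) Use induction on $|\mathbf n|$, for all starting configurations at once. The play in which Environment always passes corresponds to the trace $\tau$. The continuations of the strategy after a first update correspond to the traces required by Definition 3(2). Proposition 1 translates between traces and paths.

(2) Consider the game of reaching $\top$ on pairs consisting of a vertex and a remaining budget. System wins it, and an attractor strategy never repeats a pair before reaching $\top$. A play meets at most $|\mathbf n|+1$ different budgets.

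(3) Extend the path to a $\sigma$-play without further updates. This play reaches $\top$ with at most $a$ ticks. By the observation after Definition 1, every cycle outside the sinks contains a tick. Hence each of the at most $a+1$ tick-free stretches before $\top$ has fewer than $v$ edges. ∎

*Remark 2.* In a token scenario, $D_A(\mathbf n)$ is the value of a game on locations. When the token arrives, Environment may make an update within its budget. If it declines, System moves. System minimizes the total duration until $g$. Waiting cannot help System, since Environment may ignore it and act only on arrivals.

## 4 Rescaling Strategies

In this section, $G$ is any arena whose edges have weights $w(e)\in\{-1,0,1\}^h$. We assume that the first coordinate is always $1$, adding such a coordinate if necessary. The weight $w(\rho)$ of a path is the sum over its edges. Thus $\|w(\rho)\|$ equals the length $|\rho|$.

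Given a System strategy $\sigma$, we will build a strategy whose plays are approximately scaled copies of $\sigma$-plays. System keeps an imagined $\sigma$-path beside the real path and extends both in phases. The two paths must end every phase at the same vertex, and their scaled weights must stay close. Lemma 1 secures the first property, with enough control of cycles for Lemma 2 to secure the second.

We use the positional determinacy of mean-payoff games in the following form.

**Fact 1 ([9]).** *In an arena with real edge weights and a start vertex, either System has a policy under which every reachable cycle has weight at most $0$, or Environment has a policy under which every reachable cycle has positive weight.*

Let $\Gamma$ be the set of weights of simple cycles of $G$. Then $0\notin\Gamma$ and $|\Gamma|\le(2v+1)^h$. A vector $p\in\mathbb R^h$ is *generic* if $p\cdot c\ne0$ for all $c\in\Gamma$.

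Repeatedly removing the first cycle that closes decomposes any finite path into simple cycles and a simple path. For generic $p$, call the path *rising* if all these cycles have $p\cdot w>0$, and *falling* if they all have $p\cdot w<0$. A simple path, including the empty one, is both.

**Lemma 1 (Exchange).** *Let $p$ be generic, let $m,m'\ge1$ be integers, and let $\sigma$ be a System strategy from $q$. There are a System policy $\mu$ and a vertex set $U$ with the following property.*

*Let $\beta'$ be any $\mu$-path from $q$, stopped as soon as it is in $U$ or has length $m'$. Then $\beta'$ is falling, and there is a rising $\sigma$-path $\beta$ with the same last vertex such that $|\beta|\le m$. Moreover, $|\beta|=m$ or $|\beta'|=m'$.*

*Proof.* Let $W$ be the set of last vertices of rising $\sigma$-paths of length at most $m$. Let $U\subseteq W$ be the set of last vertices of those of length exactly $m$. Define an arena $G'$ with start vertex $q$ and real weights:

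- a vertex in $W\setminus U$ keeps its outgoing edges, with weights $p\cdot w(e)$;
- a vertex in $U$ has only a loop of weight $-1$;
- a vertex outside $W$ has only a loop of weight $+1$.

Suppose that Environment has a policy $\nu$ in $G'$ under which every reachable cycle is positive. Then $U$ is unreachable under $\nu$.

We construct paths of lengths $0,1,\dots,m$, each of which is both a $\sigma$-path in $G$ and a $\nu$-path in $G'$. Any such path is rising, because the cycles in its decomposition are reachable under $\nu$. Its last vertex therefore lies in $W$, and hence in $W\setminus U$. That vertex has its original edges, so we can extend the path by $\sigma$ or by $\nu$, according to its owner. The resulting path of length $m$ ends in $U$ by the definition of $U$. This is a contradiction.

By Fact 1, System has a policy $\mu$ in $G'$ under which no reachable cycle is positive. In particular, $\mu$ never leaves $W$. Regard $\mu$ as a policy in $G$, choosing arbitrarily outside $W\setminus U$.

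A stopped path $\beta'$ is then also a $\mu$-path in $G'$. It ends in $W$, and it is falling because $p$ is generic. If it ends in $U$, the definition of $U$ supplies $\beta$ with $|\beta|=m$. Otherwise $|\beta'|=m'$, and the definition of $W$ supplies $\beta$. ∎

Lemma 1 controls the sign of every simple cycle in both decompositions. This lets us confine the accumulated difference to a fixed zonotope, an idea that comes from balancing games [3]. Put

$$Z=\Big\{\sum_{c\in\Gamma}t_c\,c\ :\ |t_c|\le h+1\Big\},\qquad C=(h+1)\,v\,(2v+1)^h .$$

Every $z\in Z$ satisfies $\|z\|\le C$.

**Lemma 2 (Balancing).** *For every $z\in Z$ there is a generic $p$ such that*

$$z-\sum_{c\in\Gamma}\lambda_c\,\mathrm{sgn}(p\cdot c)\,c\ \in Z\qquad\text{for all }(\lambda_c)\in[0,1]^\Gamma .$$

*Proof.* By Carathéodory's theorem, $z$ is a convex combination of at most $h+1$ vertices of the polytope $Z$. One of them, say $y$, has coefficient at least $1/(h+1)$. Hence $z=\frac1{h+1}y+\frac h{h+1}z'$ for some $z'\in Z$.

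Choose $p$ such that $y$ is the unique maximizer of the inner product with $p$ on $Z$. This $p$ is generic, since $p\cdot c=0$ would leave the coefficient of $c$ free. Thus $y=(h+1)\sum_c\mathrm{sgn}(p\cdot c)\,c$. The point in the statement equals $\frac1{h+1}y'+\frac h{h+1}z'$, where

$$y'=(h+1)\sum_c(1-\lambda_c)\,\mathrm{sgn}(p\cdot c)\,c\in Z.$$

It lies in $Z$ by convexity. ∎

**Theorem 1 (Rescaling).** *Let $m,m'\ge4v$ be integers, and let $\sigma$ be a System strategy. There is a System strategy $\sigma'$ from the same start vertex that plays in phases of at most $m'$ edges, follows one policy in each phase, and has the following property.*

*If $\rho'_j$ is the path produced by its first $j$ phases, then there is a $\sigma$-path $\rho_j$ with the same last vertex such that*

$$\Big\|\frac{w(\rho'_j)}{m'}-\frac{w(\rho_j)}{m}\Big\|\le C+jv\Big(\frac1m+\frac1{m'}\Big),\tag{1}$$

$$\min\Big(\frac{|\rho_j|}{m},\frac{|\rho'_j|}{m'}\Big)\ge\frac j4-\frac C2 .\tag{2}$$

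*Proof.* System maintains $\rho_j$ and a point $z_j\in Z$. Initially both paths are empty and $z_0=0$.

To play phase $j+1$, take $p$ from Lemma 2 for $z_j$. Apply Lemma 1 to $p$ and the continuation of $\sigma$ after $\rho_j$. Follow the resulting policy until it stops, producing $\beta'$, and let $\beta$ be a matching rising path. Set $\rho'_{j+1}=\rho'_j\beta'$ and $\rho_{j+1}=\rho_j\beta$. These paths have the same last vertex.

The cycle decompositions give

$$w(\beta')=r'+\sum_{p\cdot c<0}k_c\,c,\qquad w(\beta)=r+\sum_{p\cdot c>0}k_c\,c,$$

where $\|r\|,\|r'\|\le v$. We have $0\le k_c\le m'$ in the first sum and $0\le k_c\le m$ in the second. By Lemma 2, the point

$$z_{j+1}=z_j+\sum_{p\cdot c<0}\frac{k_c}{m'}\,c-\sum_{p\cdot c>0}\frac{k_c}{m}\,c$$

lies in $Z$. After $j$ phases, the vector in (1) is the sum of $z_j$ and $j$ remainders of the form $r'/m'-r/m$. This proves (1).

Let $L=|\rho_j|/m$ and $L'=|\rho'_j|/m'$. Every phase adds $1$ to at least one of these quantities, so $L+L'\ge j$. The first coordinate of (1) gives $|L-L'|\le C+j/2$. Together these imply (2).

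Finally, (2) shows that there cannot be infinitely many consecutive phases with $\beta'$ empty. Hence the construction defines a strategy. ∎

Before returning to resilience, we record a consequence for general games.

**Corollary 1.** *Let $\varphi:\mathbb R^h\to\mathbb R$ be 1-Lipschitz. Let $\mathrm{val}_N$ be the least upper bound that System can guarantee for $\varphi(w(\rho)/N)$, where $\rho$ consists of the first $N$ edges of the play. Then $|\mathrm{val}_N-\mathrm{val}_{N'}|=O(\min(N,N')^{-1/2})$, with a constant depending only on $v$ and $h$.*

*Proof.* Let $k=\lfloor\min(N,N')^{1/2}\rfloor$. We may assume $k\ge4v$. Apply Theorem 1 to an optimal strategy for $N$ steps, with $m=\lceil N/k\rceil$ and $m'=\lceil N'/k\rceil$.

In any resulting play, take the first $j$ with $|\rho'_j|\ge N'$. By (2), $j=O(k)$, so the right side of (1) is $O(1)$. Since $|\rho'_j|/m'=k+O(1)$, also $|\rho_j|/m=k+O(1)$. Truncate $\rho'_j$ to length $N'$, and truncate or extend $\rho_j$ to a $\sigma$-path of length $N$. Dividing (1) by $k$ shows that their average weights differ by $O(1/k)$. Thus $\mathrm{val}_{N'}\le\mathrm{val}_N+O(1/k)$, and the roles of $N$ and $N'$ can be exchanged. ∎

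## 5 The Price of Resilience

A *mix* is a real vector $\mathbf x\in[1,\infty)^d$. Every positive budget vector is a multiple of a mix, and kinds with budget zero can be deleted from the scenario.

**Theorem 2 (Square-Root Law).** *Let $A$ be a fully resilient bounded PPS with $d$ kinds, whose arena has $v$ vertices, and let $\mathbf x$ be a mix. There are a real number $\pi_A(\mathbf x)$ and a constant $K=(|\mathbf x|\,v^d)^{O(1)}$ such that the following hold for every real $N\ge1$.*

1. *$\big|D_A(\lfloor N\mathbf x\rfloor)-\pi_A(\mathbf x)N\big|\le K\sqrt N$.*
2. *For every integer $\ell$ with $K\le\ell\le\sqrt N$, some strategy wins $\big(\lfloor N\mathbf x\rfloor,\ \pi_A(\mathbf x)N+KN/\ell\big)$ with $\ell$ policies.*

We call $\pi_A(\mathbf x)$ the *price of resilience* at $\mathbf x$. If $A$ is not fully resilient, then $D_A(\lfloor N\mathbf x\rfloor)=\infty$ for all large $N$, because $D_A$ is monotone.

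*Proof.* Give the edges of $G_A$ weights in $\{0,1\}^{d+2}$ that count length, ticks, and updates of each kind. Let $C$ be the constant of Section 4, and put

$$f(N)=D_A(\lfloor N\mathbf x\rfloor),\qquad\kappa=\lceil3v^2|\mathbf x|\rceil,\qquad\Delta=C+85\kappa v .$$

Proposition 2(2) gives $v(f(N)+1)\le\kappa N$.

**Claim.** *Let $k\ge\Delta$ be an integer, and let $N,N'\ge k^2$. Some strategy wins $(\lfloor N'\mathbf x\rfloor,a')$ with $17\kappa k$ policies, where*

$$\frac{a'}{N'}\le\frac{f(N)}N+\frac{4\kappa\Delta}k.\tag{3}$$

**Choice of scales.** Let $\sigma$ win $(\lfloor N\mathbf x\rfloor,f(N))$. Set

$$m=\Big\lfloor\frac N{k+\Delta}\Big\rfloor,\qquad m'=\Big\lceil\frac{N'}k\Big\rceil,\qquad j=17\kappa k .$$

Then $m\ge N/(4k)\ge k/4\ge4v$ and $m'\ge k$. Let $\sigma'$ be given by Theorem 1, and consider a $\sigma'$-play that respects $\lfloor N'\mathbf x\rfloor$.

After $j$ phases, the right side of (1) is at most $C+17\kappa kv\cdot5/k=\Delta$. Since $\kappa k\ge2C$, inequality (2) gives $|\rho_j|\ge4\kappa km\ge\kappa N$.

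**The imagined path respects its budget.** By (1), the number of updates of kind $i$ in $\rho_j$ is at most

$$m\Big(\frac{N'x_i}{m'}+\Delta\Big)\le m(k+\Delta)x_i\le Nx_i .$$

This number is an integer, so $\rho_j$ respects $\lfloor N\mathbf x\rfloor$. By Proposition 2(3), $\rho_j$ ends in $\top$ and has at most $f(N)$ ticks.

**The real path meets its deadline.** The path $\rho'_j$ also ends in $\top$. By (1), it has at most $a'=m'(f(N)/m+\Delta)$ ticks. Since $N,N'\ge k^2$, we have $m'\le\frac{N'}k(1+\frac1k)$ and $m\ge\frac N{k+\Delta}(1-\frac2k)$. Using $k\ge\Delta\ge8$, we obtain

$$\frac{a'}{N'}\le\Big(1+\frac1k\Big)\Big(\frac{f(N)}N\cdot\frac{1+\Delta/k}{1-2/k}+\frac\Delta k\Big)\le\frac{f(N)}N\Big(1+\frac{2\Delta}k\Big)+\frac{2\Delta}k .$$

As $f(N)/N\le\kappa$, the claim follows.

**Convergence.** Let $N'\ge N\ge\Delta^2$ and $k=\lfloor\sqrt N\rfloor$. Applying the claim in both directions gives

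$$\Big|\frac{f(N)}N-\frac{f(N')}{N'}\Big|\le\frac{8\kappa\Delta}{\sqrt N}.$$

Hence $f(N)/N$ has a limit $\pi_A(\mathbf x)\in[0,\kappa]$, and $|f(N)-\pi_A(\mathbf x)N|\le8\kappa\Delta\sqrt N$. For $N<\Delta^2$, the same difference is at most $\kappa N\le\kappa\Delta\sqrt N$. Thus item 1 holds with $K=170\kappa^2\Delta$.

**Few policies.** Given $K\le\ell\le\sqrt N$, let $k=\lfloor\ell/(17\kappa)\rfloor$. Then $k\ge\Delta$, $k\ge\ell/(34\kappa)$ and $N\ge k^2$. Choose $N_0\ge k^2$ with $f(N_0)/N_0\le\pi_A(\mathbf x)+\kappa\Delta/k$. Apply the claim to pass from scale $N_0$ to scale $N$. The resulting strategy uses at most $\ell$ policies, and its deadline is at most

$$\pi_A(\mathbf x)N+5\kappa\Delta N/k\le\pi_A(\mathbf x)N+KN/\ell .$$

This proves item 2. ∎

Neither error term can be improved.

**Theorem 3.** *For the relay scenario, which has two kinds, and every integer $N\ge1$,*

$$4N+\sqrt N\le D_A(N,N)\le4N+4\sqrt N+3 .$$

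*If a strategy wins $((N,N),a)$ with $\ell$ policies, then $a\ge4N+N/\ell-2$.*

*Proof.* A *round on channel $i$* is a pair of moves $q_i\to p_i\to q_j$. It is a *switch* if $j\ne i$. Suppose that $y_i$ rounds have been played on channel $i$, with $c$ switches in total. Without waiting, the elapsed time is $2(y_1+y_2)+c$.

If Environment now ends the rounds, its best option is to spend its larger remaining budget in the corresponding location $r_i$. If no budget remains, it passes. The total duration is then

$$2(y_1+y_2)+c+4\big(N-\min(y_1,y_2)\big)+1=4N+1+c+2|y_1-y_2|.\tag{4}$$

For the upper bound, let System switch in every $\lceil\sqrt N\rceil$-th round. There are at most $2N$ rounds, so $c\le2\sqrt N$ and $|y_1-y_2|\le\sqrt N+1$ throughout.

For the lower bounds, fix a strategy that wins $((N,N),a)$. Consider the play in which Environment forces rounds for as long as it can. This play has at least $N$ rounds. Environment could deviate at any round boundary, so $a$ is at least the value of (4) at every such boundary. If $M$ consecutive rounds use one channel, then $2|y_1-y_2|\ge M$ at one end of that run. With $c$ switches in all, some run has $M\ge N/(c+1)$. Therefore

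$$a\ge4N+\max\big(c+1,\ N/(c+1)\big)\ge4N+\sqrt N .$$

Now suppose that the strategy uses $\ell$ policies. From the third round on, the token reaches $p_i$ at a time greater than $B=4$, so the arena vertex on arrival depends only on $i$. Discard the first two rounds, and the at most $\ell-1$ rounds that straddle segments. Some segment still contains $M\ge N/\ell-2$ consecutive rounds.

Within that segment, the decision to switch depends only on the channel. Hence either all $M$ rounds are switches, or the last $M-1$ use one channel. In both cases (4) gives $a\ge4N+M$. ∎

Two kinds are necessary for this behavior.

**Proposition 3.** *Let $A$ be a fully resilient bounded PPS with one kind. Then $\pi_A(1)$ is rational, and there is an integer $P\ge1$ such that $D_A(n+P)=D_A(n)+\pi_A(1)P$ for all large $n$.*

*Proof.* Let $u_n(q)$ be the least deadline from the class $q$ against $n$ updates. Definition 3 gives $u_{n+1}=F(u_n)$, where

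$$F(y)_q=\min_\tau\ \max\Big(t(\tau),\ \max_{(t,q')}(t+y_{q'})\Big).$$

Here $\tau$ ranges over compliant system paths in the quotient from $q$ to a goal, and $t(\tau)$ is its number of ticks. The pair $(t,q')$ ranges over updates applicable along $\tau$ after $t$ ticks with result $q'$. Removing a cycle increases no term, so the finitely many simple paths suffice.

The set of finite coordinates of $u_n$ decreases with $n$, and it determines that of $u_{n+1}$. It is therefore a fixed set $Q'$ from $n=|Q|$ on. Discard the paths that admit an update leading outside $Q'$. Then $F$ is a piecewise affine map of $\mathbb R^{Q'}$, nonexpansive in the maximum norm.

Kohlberg's theorem [14] states that every such map has vectors $y,\chi$ with $F(y+t\chi)=y+(t+1)\chi$ for all $t\ge0$. By nonexpansiveness, $u_n-n\chi$ is bounded.

Call $\chi_q$ the *rate* of $q$. Treat each constant $t(\tau)$ as a term in an extra coordinate that stays $0$. For large $n$, the minimum defining $u_{n+1}(q)$ can be restricted to paths whose largest rate is $\chi_q$, and each maximum to terms of that rate.

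Each group of coordinates of equal rate thus evolves by a fixed map that commutes with adding a constant. Within a group, differences are bounded integers, so the vector of differences eventually repeats. From then on the group is periodic up to an integer shift. Apply this to the group of the initial class. ∎

## 6 Computational Complexity of the Price of Resilience

The explicit error bound in Theorem 2 yields an algorithm.

**Theorem 4.** *Given a bounded PPS $A$, an integer mix $\mathbf x$ and a rational $\varepsilon>0$, with $\mathbf x$ and $\varepsilon$ in binary, one can decide in exponential time whether $A$ is fully resilient and, if so, compute $\pi_A(\mathbf x)$ within $\varepsilon$.*

*Distinguishing $\pi_A(1)=0$ from $\pi_A(1)=1$ is EXPTIME-hard, even for fully resilient 1-simple bounded PPSs with one kind.*

*Proof.* Merge all kinds into one to obtain $A'$. Since $D_A(\mathbf n)\le D_{A'}(|\mathbf n|)$ and $D_{A'}(n)\le D_A(n,\dots,n)$, one scenario is fully resilient exactly when the other is. By the stabilization of finite coordinates in the proof of Proposition 3, this is equivalent to $D_{A'}(|Q|)<\infty$.

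For the price, take $N=\lceil(K/\varepsilon)^2\rceil$ and output $D_A(N\mathbf x)/N$. The number $N$ has polynomially many bits. Both deadlines are computed by solving reachability games on triples consisting of a vertex, a remaining budget and a remaining time. By Propositions 1 and 2(2), there are at most exponentially many triples.

For hardness, take an alternating polynomial-space machine for an EXPTIME-complete language [8]. We may assume that all its computations halt and that every nonhalting configuration has a successor. Represent a configuration by one fact for each tape cell and one *head fact* recording the state and head position. A transition consumes the head fact and the scanned cell, and creates their successors at time $T+1$.

Existential transitions are system rules, and universal transitions are updates. In universal and halting states, a system rule replaces the head fact by $\mathsf{At}_g@(T+1)$, with the goal as in Section 2.3. In rejecting states, an update recreates the head fact at time $T+1$. All these rules are progressing.

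If the machine accepts, System avoids rejecting states, and $D_A(n)$ is bounded. Otherwise, Environment forces a rejecting state with a number of updates bounded independently of $n$. Each remaining update then costs one time unit, so $D_A(n)=n+O(1)$. ∎

When the arena is given explicitly and $d$ is fixed, the same algorithm is polynomial in the size of the arena, $|\mathbf x|$ and $1/\varepsilon$. Approximation cannot in general be replaced by exact comparison.

**Theorem 5.** *There is a fixed integer mix $\mathbf x$ with 26 entries for which the following is undecidable: given a fully resilient token scenario $A$ and an integer $r$, is $\pi_A(\mathbf x)\le r$?*

*Proof.* We reduce from Post's correspondence problem over the digits $\{1,2\}$. Environment will compute a matrix product in its remaining budgets, and System may challenge any step.

**Matrices.** We use a standard encoding (cf. [5]). For a sequence $\omega$ of indices, let $\alpha$ and $\alpha'$ be the base-3 values of its two concatenations. Appending an index $j$ changes each value by an integer affine map. It therefore multiplies the vector $(1,\alpha,\alpha',\alpha^2,\alpha\alpha',\alpha'^2)$ by an integer matrix.

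Divide these matrices by a common positive integer $L$ to obtain matrices $M_j$ of operator norm at most $1/2$. Write $M_\omega$ for their product in order of application, and put $\varphi(X)=X_1-X_4+2X_5-X_6$. Then $|\varphi(X)|\le5\|X\|$, and

$$\varphi(M_\omega\mathbf e_1)=L^{-|\omega|}\big(1-(\alpha-\alpha')^2\big).$$

For nonempty $\omega$, this is positive exactly when $\omega$ is a solution.

**Budgets.** The kinds are $X_i^\pm$ and $Y_i^\pm$ for $1\le i\le6$, and $R^\pm$. A remaining budget $\mathbf n$ defines registers $X_i=n_{X_i^+}-n_{X_i^-}$, and likewise $Y_i$ and $R$. Let $\mathbf x$ have entry $5$ for $X_1^+$ and $4$ elsewhere, so that $|\mathbf x|=105$. The budget $N\mathbf x$ gives $X=N\mathbf e_1$, $Y=0$ and $R=0$.

**Locations.** There are two working locations $P$ and $P'$, of which $P$ is initial, and the following checkpoints. Each checkpoint has a set of *tests*, which are integer linear forms in $\mathbf n$.

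| Checkpoint | Entered from | Continues to | Tests |
|---|---|---|---|
| $\mathsf{Mult}_j$ | $P$ | $P'$ | $R\pm15L\,(Y-M_jX)_i$ for $i\le6$ |
| $\mathsf{Copy}$ | $P'$ | $P$ | $R\pm15L\,(X-Y)_i$ for $i\le6$ |
| $\mathsf{End}$ | $P'$ | none | $\varphi(Y)-R$ |

Each test $\psi$ also has a location $\mathsf{Drain}_\psi$. Let $H$ be the largest absolute value of a coefficient of a test, plus $2$.

**Update rules.** The location $P$ has loops of the kinds $Y_i^\pm$ and $R^-$, and $P'$ has loops of the kinds $X_i^\pm$. All these loops have duration $H$. Checkpoints are entered by updates of kind $R^-$ and duration $H-1$. The location $\mathsf{Drain}_\psi$ has a loop of every kind $\iota$, with duration $H+\psi(\mathbf e_\iota)$.

**System rules.** All system moves have duration $1$. From a checkpoint, System may continue as in the table, or move to the drain of one of its tests. From working locations and drains, it may move to $g$.

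Every location other than $g$ has a system move, and every cycle contains an update. Hence $A$ is fully resilient.

**Correctness of the reduction.** Suppose that play enters $\mathsf{Drain}_\psi$ with remaining budget $\mathbf n$. The elapsed time is $H(105N-|\mathbf n|)$. Environment does best by spending everything, for a total duration of

$$105HN+1+\psi(\mathbf n).\tag{5}$$

A play that goes directly from a working location to $g$ lasts at most $105HN+1$.

Suppose first that the instance has no solution. Let System enter a drain whenever one of the available tests is nonpositive, and continue otherwise. Consider a play that reaches $\mathsf{End}$, and let $\delta=R/(15L)$ at that moment. The register $R$ has never decreased, so every multiplication and every copy was accurate within $\delta$.

Let $E_t$ be the distance between $Y$ and the exact product after $t$ multiplications. Then $E_1\le\delta$ and $E_{t+1}\le(E_t+\delta)/2+\delta$, so $E_t\le3\delta$ for all $t$. The exact product has $\varphi\le0$. Hence $\varphi(Y)\le15\delta\le R$, and the final test is nonpositive too. By (5), $\pi_A(\mathbf x)\le105H$.

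Suppose next that $\omega$ is a solution of length $t$. Let $\gamma=L^{-t}$, and let $N$ be a positive multiple of $2L^t$. Environment first raises $R$ to $\gamma N/2$. It then computes $NM_\omega\mathbf e_1$ exactly and enters $\mathsf{End}$.

The vector after $i$ multiplications is integral and has norm at most $2^{-i}N$. Each coordinate of $X$ and $Y$ therefore changes by at most $3N$ in total, which the budgets allow. The $2t$ checkpoints raise $R$ by a further $2t$, also within budget. Every test offered to System has value at least $\gamma N/2-2t$. By (5), $\pi_A(\mathbf x)\ge105H+\gamma/2$.

Thus $\pi_A(\mathbf x)\le105H$ exactly when the instance has no solution. ∎

## 7 Conclusions and Related Work

For fully resilient bounded PPSs, the time needed to withstand a fixed mix of disruptions is linear in their number, up to a square-root margin. That margin is sometimes necessary, and its coefficient has an explicit bound. The model and the fixed-budget verification problem are due to Alturki et al. [1] and Ban Kirigin et al. [2]. The latter identify replanning as the feature that separates resilience from robustness. Theorems 2 and 3 measure its value: in the stated range, the worst-case cost of using only $\ell$ policies is of order $N/\ell$.

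Neider, Weinert and Zimmermann [17] maximize the number of disturbances that a controller tolerates in a finite game. They exhibit a trade-off with the quality of the controller and leave its systematic study open. Brihaye and Goeminne [6] compute Pareto frontiers of reachability games in which all costs fall on one player. There, plays of length at most $v$ suffice. In our setting, time and disruptions are charged to opposite players, so long plays are unavoidable. For a single additive payoff, finite-horizon values are linear up to a bounded error [20], and Proposition 3 belongs to that theory. Theorem 3 shows that bounded error fails with two budgets.

Steering a play by a linear functional goes back to Blackwell [4], and following an imagined play goes back to Krasovskii and Subbotin [15]. Vieille [19] settled weak approachability for repeated vector-payoff games without states. Flesch, Laraki and Perchet [10] study convex targets in games with quitting actions. The usual Euclidean steering estimate allows a drift of order $N/\sqrt k$ over $k$ phases. With a constant loss per phase, this leads to an error of order $N^{2/3}$. The corresponding relative rate appears in periodic homogenization [7]. Our exponent $1/2$ comes from Lemma 1, which matches endpoints while controlling every simple cycle. Cycle decompositions and half-spaces also underlie algorithms for multidimensional energy games [11]. Letting one player challenge the other's arithmetic, as in Theorem 5, is a familiar device from weighted timed games [16].

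Several questions remain open. We do not know whether exact comparison of the price is decidable for two kinds, the case of system and goal updates, or whether the price at an integer mix is then always rational. Our bound on $K$ is exponential in the number of kinds, and we do not know whether this is necessary. We have not treated dense time, random disruptions, or disruptions that the system cannot observe.
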